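# Cox regression analysis for distorted covariates: an elementary proof of the large sample properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider censored survival data in which one covariate is recorded only after multiplication by an unknown function of an observed confounder. Liu, Wu, Zhang, & Zhou (2020) estimated this function by kernel smoothing and fitted the Cox model to the calibrated covariate. Their main theorem asserts that the estimator is consistent and asymptotically normal. We give a short, self-contained proof of both conclusions, with the same limiting covariance. It uses an exact rescaling, one Taylor expansion of the score, and second moments computed given the confounders. The theorem is false under its listed conditions alone, so we make explicit the further conditions on which the original argument relies. In particular, normality is proved for bandwidths with $nh^2\to\infty$ and $nh^4\to0$, and we show that it can fail at both ends of this range.

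## 1. Introduction

Biomedical measurements often vary with a characteristic of the patient, such as body mass index, that is not itself of interest. Dividing by that characteristic is appropriate only when the dependence is proportional. A more flexible model says that the recorded value is $\widetilde X=\phi(U)X$, where $X$ is the true covariate, $U$ is the observed confounder and $\phi$ is unknown.

Şentürk & Müller (2005) introduced this model for linear regression. For nonlinear regression, Cui et al. (2009) proposed dividing by a kernel estimate of $\phi$, and analysed the result through $U$-statistics. Zhang, Zhu, & Liang (2012) treated single-index distortions, and Delaigle, Hall, & Zhou (2016) treated nonparametric regression.

Liu et al. (2020) carried the plug-in method over to the Cox model. Their proof, the only one we know, imports an asymptotic representation from Lemma B.2 of Zhang et al. (2012). It applies this representation to six risk-set averages, uniformly in time and in the parameter, and then expands their ratios. It also uses the uniform rates of Giné & Guillou (2002) and Chen, Genovese, & Wasserman (2014), a lemma of Wu (1981), and the limit theory of the ordinary Cox estimator.

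In this paper we reach the same conclusions without any of these results. The argument has three ingredients. First, the normalization of the estimate of $\phi$ only changes the unit of $X$, so it can be removed exactly. Second, once the $U_i$ are held fixed, the remaining errors are exactly affine in the independent variables $X_j$. Their coefficient matrix has row and column sums near one, and a variance calculation replaces the imported lemma. Third, the calibrated covariates are predictable. An exact identity therefore reduces the score to an average of one-subject terms, which is expanded only once. The outside tools are the law of large numbers, the classical central limit theorem and the isometry for counting process martingales.

The original statement needs a correction. Under its conditions C1–C9 alone, the estimator may be undefined and the stated normal limit may be wrong. Section 3 locates each of our additional conditions in the original argument. We do not assume that the covariates are bounded, or that the kernel is continuous, symmetric or nonnegative.

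Several of our devices are standard. The use of concavity follows Andersen & Gill (1982) and Hjort & Pollard (1993). Centring the score at the limiting risk-set mean is as in Lin & Wei (1989). Treating a kernel smoother as a fixed matrix is familiar from Speckman (1988). The first formula of Lemma 3 is a version of the lemma of Zhang et al. (2012), proved here from scratch.

Section 2 describes the estimator and Section 3 states the theorem. Section 4 gives counterexamples to the uncorrected statement, and Section 5 concludes. The conditions are in Appendix A, the whole proof is in Appendix B, and the counterexamples are verified in Appendix C.

## 2. Cox regression with a multiplicatively distorted covariate

### 2.1. Model and data

Let $V=(Z^{\mathsf T},X)^{\mathsf T}$ be the covariate vector, with $X$ scalar. Given $V$, the survival time $T$ is independent of the censoring time $C$ and has hazard
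$$\lambda_0(t)\exp(\theta_0^{\mathsf T}V),\qquad \theta_0=(\beta_0^{\mathsf T},\gamma_0)^{\mathsf T}.$$
Put $\widetilde T=\min(T,C)$, $\Delta=I(T\le C)$ and $W=(\widetilde T,\Delta,V)$. The confounder $U$ is independent of $X$ and has density $p$. The distorted covariate is $\widetilde X=\phi(U)X$, where $E\phi(U)=1$, so that $\mu:=EX=E\widetilde X$.

The pairs $(W_i,U_i)$, $i=1,\dots,n$, are independent copies of $(W,U)$, and $\widetilde X_i$ is observed in place of $X_i$. Write $N_i(t)=\Delta_iI(\widetilde T_i\le t)$, $Y_i(t)=I(\widetilde T_i\ge t)$ and $\Lambda_0(t)=\int_0^t\lambda_0$. A bar denotes an average over $i$. Time integrals run over the study period $[0,\tau]$, and $\iota=(0,\dots,0,1)^{\mathsf T}$.

### 2.2. Covariate calibration

For a kernel $K$ and a bandwidth $h=h_n$, let $K_h(x)=K(x/h)/h$ and
$$\widehat p(u)=\frac1n\sum_jK_h(u-U_j),\qquad \widehat\psi(u)=\frac{\sum_jK_h(u-U_j)\widetilde X_j}{n\widehat p(u)},\qquad \widehat X_i=\frac{\overline{\widetilde X}\,\widetilde X_i}{\widehat\psi(U_i)}.$$
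With $\widehat V_i=(Z_i^{\mathsf T},\widehat X_i)^{\mathsf T}$, the estimator $\widehat\theta=(\widehat\beta^{\mathsf T},\widehat\gamma)^{\mathsf T}$ maximizes
$$\frac1n\sum_i\int\Big[\theta^{\mathsf T}\widehat V_i-\log\sum_jY_j(t)\exp(\theta^{\mathsf T}\widehat V_j)\Big]dN_i(t).\tag{1}$$
This is the form of the partial likelihood that Liu et al. use in their proofs.

### 2.3. Two exact identities

Define
$$P_{ij}=\frac{K_h(U_i-U_j)\,\phi(U_j)}{n\widehat p(U_i)\,\phi(U_i)},\qquad b_i=\sum_jP_{ij}-1,\qquad \varepsilon_j=\frac{X_j}{\mu}-1 .$$
The $P_{ij}$ and $b_i$ depend only on $U_1,\dots,U_n$. The relative error of the smoother is
$$d_i:=\frac{\widehat\psi(U_i)}{\mu\,\phi(U_i)}-1=b_i+\sum_jP_{ij}\varepsilon_j.\tag{2}$$

With $\rho=\overline{\widetilde X}/\mu$, we have $\widehat X_i=\rho X_i/(1+d_i)$. Put $V[s]=(Z^{\mathsf T},X/(1+s))^{\mathsf T}$, and let $\ell^*(\theta)$ be (1) with $V_i[d_i]$ in place of $\widehat V_i$. Then (1) equals $\ell^*(\beta,\rho\gamma)$. Hence the maximizer $\theta^*$ of $\ell^*$ satisfies
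$$\widehat\beta=\beta^*,\qquad \widehat\gamma=\gamma^*/\rho.\tag{3}$$

## 3. Asymptotic properties

Conditions C1–C9 of Liu et al., including the definition of the information matrix $\Sigma$, are recalled in Appendix A. Let $\mathcal I$ be the range of $U$ and put $p_h(u)=\int K_h(u-v)p(v)\,dv$. We also use the following conditions.

- **D1.** $\liminf_{h\to0}\inf_{u\in\mathcal I}p_h(u)>0$. This is automatic when $K\ge0$.
- **D2.** Either $E\exp(a|X|)<\infty$ for some $a>0$, or else $EX^2<\infty$ and $nh^2\to\infty$.
- **D3.** $U$ is independent of $W$.

Throughout, $r_n$ denotes any term of the form $O_p\{(nh)^{-1}\}+o_p(h^2+n^{-1/2})$.

**Theorem 1.** *Assume C1–C9, D1 and D2. With probability tending to one, $\widehat\theta$ exists and is unique. Moreover:*

*(i) $\widehat\theta\to\theta_0$ in probability.*

*(ii) Under D3,*
$$\widehat\theta-\theta_0=\frac1n\sum_i\Big\{\Sigma^{-1}\xi_i-\gamma_0\frac{\widetilde X_i-X_i}{\mu}\,\iota\Big\}+\gamma_0\bar b\,\iota+r_n,\tag{4}$$
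*where $\xi_i$ is the ordinary Cox score contribution defined in (9), and $\bar b=O_p(h^2)+o_p(n^{-1/2})$. If also $nh^2\to\infty$ and $nh^4\to0$, then*
$$\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}\mathrm N\big(0,\ \Sigma^{-1}(\Sigma+\Omega)\Sigma^{-1}\big),\tag{5}$$
*where $\zeta=-\gamma_0\Sigma\iota$ and $\Omega=\mu^{-2}\{\operatorname{Var}(\widetilde X)-\operatorname{Var}(X)\}\,\zeta\zeta^{\mathsf T}$.*

Statements (i) and (5) are the two conclusions of Theorem 1 of Liu et al. Since $\Sigma^{-1}\zeta=-\gamma_0\iota$, the distortion increases only the variance of $\widehat\gamma$.

The additional conditions enter the original proof as follows.

- That proof invokes Theorem 2 of Chen et al. (2014), which assumes a nonnegative kernel and a bounded response, here $\widetilde X$. Conditions D1 and D2 are weaker.
- Its supplement states that $U$ is independent of $(\widetilde T,C,Z,X)$, which implies D3.
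- It treats the smoothing bias and the squared calibration errors as $o_p(n^{-1/2})$. The two bandwidth restrictions serve this purpose.

Under those restrictions, D2 asks only for the finite variance that appears in $\Omega$. For a nonnegative kernel, the bandwidth range is therefore our only hypothesis for (5) that Liu et al. do not state somewhere.

## 4. Counterexamples

In all four examples, $U$ is uniform on $[0,1]$ and independent of $W$, and $Z$ is uniform on $[1,2]$ and independent of $X$. We take $\lambda_0=1$, $C=\tau=1$ and $\theta_0=(0,1)^{\mathsf T}$. Unless stated otherwise, $X$ is Bernoulli$(1/2)$, $\phi=1$, $h=n^{-1/3}$, and $K$ is the indicator of $[-1/2,1/2]$. Conditions C1–C9 and D3 hold throughout.

**Example 1 (large bandwidths).** Let $\phi$ be smooth and nonconstant, but constant near each endpoint. If $h=n^{-1/4}$, the limit law of $\sqrt n(\widehat\gamma-\gamma_0)$ has mean $B=\frac1{24}\int_0^1(\phi'/\phi)^2>0$. If $h=n^{-1/5}$, then $\sqrt n(\widehat\gamma-\gamma_0)\to\infty$ in probability. A similar bias appears in Delaigle et al. (2016).

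**Example 2 (small bandwidths).** Let $h=n^{-1/2}$, and let $K^\circ$ agree with $K$ except that $K^\circ(0)=0$. Then (5) fails for at least one of $K$ and $K^\circ$. This is a leave-in bias of the kind studied by Cattaneo & Jansson (2018).

**Example 3 (without D1).** If $K(x)=(28-18x)I(1\le x\le2)$, the estimator is never defined.

**Example 4 (without D2).** Let $h=n^{-9/10}$ and $\Pr(X=-k)=k^{-4}/10$ for $k=1,2,\dots$, with the remaining mass at $1$. The estimator is undefined with probability tending to one.

## 5. Conclusion

To first order, calibration acts on the Cox estimator as a random change in the unit of $X$. The proof uses the kernel only through the four properties in Lemma 2, so it applies to any linear smoother that has them. As in the original theorem, the bandwidth is nonrandom. Example 1 shows that the usual smoothing order $n^{-1/5}$ can invalidate confidence intervals based on (5).

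## Appendix A: Regularity conditions

For $l=0,1,2$, let $S^{(l)}(\theta,t)=n^{-1}\sum_iY_i(t)V_i^{\otimes l}\exp(\theta^{\mathsf T}V_i)$, where $V^{\otimes l}$ is $1$, $V$ and $VV^{\mathsf T}$ respectively. The conditions of Liu et al. are these.

- **C1.** $\Lambda_0(\tau)<\infty$.
- **C2.** For a neighbourhood $\mathscr B$ of $\theta_0$, each $S^{(l)}$ converges in probability to a function $s^{(l)}$, uniformly on $\mathscr B\times[0,\tau]$.
- **C3.** For some $\delta>0$, $\sup_{i,t}|V_i|Y_i(t)I(\theta_0^{\mathsf T}V_i>-\delta|V_i|)=o_p(\sqrt n)$.
- **C4.** The $s^{(l)}$ are bounded, and are continuous in $\theta$ uniformly in $t$. The function $s^{(0)}$ is bounded away from zero and has $\theta$-derivatives $s^{(1)}$ and $s^{(2)}$. With $e=s^{(1)}/s^{(0)}$ and $v=s^{(2)}/s^{(0)}-e^{\otimes2}$, the matrix $\Sigma=\int v\,s^{(0)}d\Lambda_0$, evaluated at $\theta_0$, is positive definite.
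- **C5.** On $\mathcal I$, both $p$ and $\phi$ have positive lower bounds and bounded second derivatives. As usual, $\mathcal I$ is understood to be a compact interval, and $p=0$ outside it.
- **C6.** $\int K=1$, $\int xK(x)\,dx=0$, and $x^2K(x)$ is integrable.
- **C7.** $K$ satisfies condition $K_1$ of Giné & Guillou (2002). In particular, $K$ is bounded, and its translates and dilates have polynomial covering numbers.
- **C8.** Both $h$ and $(nh)^{-1}$ decrease to zero, $|\log h|/\log\log n\to\infty$, and $nh/|\log h|\to\infty$.
- **C9.** Every component of $EV$ is nonzero.

We do not use C3. From C7 we use only that $K$ is bounded, and from C9 only that $\mu\ne0$. From C8 we use only $h\to0$ and $nh/\log n\to\infty$. The latter follows because either $nh>\sqrt n$ or $|\log h|\ge\frac12\log n$.

If $K\ge0$, then C6 gives both half-lines positive $K$-mass. Every $u\in\mathcal I$ has at least half of $\mathcal I$ on one side, so D1 follows from C5.

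## Appendix B: Proofs of asymptotic properties

We write $\lesssim$ for an inequality up to a constant factor, and we discard events whose probability tends to zero. Conditions C1–C9, D1 and D2 are in force. Three lemmas on the smoother come first.

**Lemma 1.** *Let $L$ be bounded and integrable, let $f_n$ be uniformly bounded nonrandom functions, and let $\chi$ be either $X$ or the constant $1$. Then*
$$\max_i\Big|\frac1n\sum_jL_h(U_i-U_j)f_n(U_j)\chi_j-E(\chi)\int L_h(U_i-u)f_n(u)p(u)\,du\Big|=o_p(1).$$

*Proof.* This is Chernoff's bound. Assume $|L|,|f_n|\le1$ and put $m=nh$. By D2, $\max_j|\chi_j|=o_p(m)$, so the term $j=i$ is negligible. Since $n\Pr(\chi^2>n)\to0$, we may replace $\chi$ by $\chi'=\chi I(\chi^2\le n)$, whose mean tends to $E\chi$.

Given $U_i$, the variables $y_j=L\{(U_i-U_j)/h\}f_n(U_j)\chi_j'$, $j\ne i$, are i.i.d. Fix $\delta>0$ and let $z=\pm2\log n/(\delta m)$, which tends to zero. Conditionally on $U_i$, the inequality $\exp x\le1+x+x^2\exp|x|$ gives
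$$\log E\exp\Big\{z\sum_{j\ne i}(y_j-Ey_j)\Big\}\lesssim mz^2\,E\{\chi^2\exp|z\chi'|\}=o(\log n).$$
Indeed, $mz^2\lesssim(\log n)^2/m$. The last expectation is bounded in the first case of D2. In the second case it is $n^{o(1)}$, because $\sqrt n=o(m)$.

By Markov's inequality, $|\sum_{j\ne i}(y_j-Ey_j)|$ exceeds $\delta m$ with probability at most $2n^{-2+o(1)}$. Summing over $i$ finishes the proof. ∎

**Lemma 2.** *Let $c_j=\sum_iP_{ij}$. Then*

*(a) $\max_i(|d_i|+|b_i|)=o_p(1)$;*

*(b) $\sum_i|P_{ii}|+\sum_{i,j}P_{ij}^2=O_p(1/h)$;*

*(c) $\sum_j(c_j-1)^2=o_p(n)$;*

*(d) $n^{-1}\sum_i|b_i|=O_p(h^2+\sqrt{h/n})$.*

*Proof.* (a) By Lemma 1 and the Lipschitz continuity of $\phi$, uniformly in $i$,
$$\widehat p(U_i)=p_h(U_i)+o_p(1),\qquad \frac1n\sum_jK_h(U_i-U_j)\phi(U_j)\chi_j=E(\chi)\phi(U_i)p_h(U_i)+o_p(1).$$
Divide, using D1. The choice $\chi=X$ gives the claim for $d_i$, and $\chi=1$ gives it for $b_i$.

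(b) Uniformly in $i$ and $j$, we now have $|P_{ij}|\lesssim|K_h(U_i-U_j)|/n$. Use $|K_h(0)|\lesssim1/h$ on the diagonal and $E\{K_h(U_1-U_2)^2\}\lesssim1/h$ off it.

(c) Lemma 1 with $L(x)=|K(-x)|$ shows that replacing $\widehat p$ by $p_h$ changes the $c_j$ by $o_p(1)$, uniformly in $j$. With $L(x)=K(-x)$ and $f_n=1/(\phi p_h)$, it then gives $\max_j|c_j-q_h(U_j)|=o_p(1)$, where
$$q_h(u)=\int_{u+hx\in\mathcal I}K(x)\frac{\phi(u)\,p(u+hx)}{\phi(u+hx)\,p_h(u+hx)}\,dx .$$
For $u$ interior to $\mathcal I$ and fixed $x$, we have $p_h(u+hx)\to p(u)$. By dominated convergence, the uniformly bounded functions $q_h$ tend to $1$ in the interior. Hence $E[\{q_h(U)-1\}^2]\to0$.

(d) We have
$$\phi(U_i)\widehat p(U_i)\,b_i=\frac1n\sum_{j\ne i}K_h(U_i-U_j)\{\phi(U_j)-\phi(U_i)\}.\tag{6}$$
Given $U_i=u$, the right side has variance $\lesssim h/n$. Because $\int xK=0$, its mean is $1-1/n$ times
$$\int K(x)\big[\{\phi(u-hx)-\phi(u)\}p(u-hx)+hx\,\phi'(u)p(u)\big]dx .$$
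In absolute value, the bracket is $\lesssim h^2x^2+h|x|\,I(u-hx\notin\mathcal I)$. The indicator is nonzero on a set of $u\in\mathcal I$ of length at most $h|x|$. Integrating over $u$ shows that (6) has expected absolute value $\lesssim h^2+\sqrt{h/n}$. ∎

**Lemma 3.** *Assume D3. Let $A$ and $H\ge0$ be functions of $W$ with $E|A|^2<\infty$ and $E\{H(1+X^2)\}<\infty$. Then*
$$\frac1n\sum_iA_id_i=E(A)(\bar\varepsilon+\bar b)+r_n,\qquad \frac1n\sum_iH_id_i^2=r_n .$$

*Proof.* We may take $A$ scalar. Put $a_i=A_i-EA$. By (2),
$$\sum_iA_id_i-nE(A)(\bar\varepsilon+\bar b)=\sum_ib_ia_i+E(A)\sum_j(c_j-1)\varepsilon_j+\sum_{i\ne j}P_{ij}a_i\varepsilon_j+\sum_iP_{ii}a_i\varepsilon_i .$$
Condition on $U_1,\dots,U_n$. The coefficients become constants, while the pairs $(a_i,\varepsilon_i)$ remain i.i.d. and centred. In the third sum, terms with different sets $\{i,j\}$ are uncorrelated.

Up to constants, the second moments of the first three sums are therefore at most $\sum b_i^2$, $\sum(c_j-1)^2$ and $\sum P_{ij}^2$. All three are $o_p(n)$ by Lemma 2. The last sum has absolute mean $\lesssim\sum|P_{ii}|=O_p(1/h)$. The conditional Markov inequality gives the first formula.

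For the second, write $d_i=b_i+P_{ii}\varepsilon_i+\sum_{j\ne i}P_{ij}\varepsilon_j$. The last term is conditionally independent of $H_i$, so
$$E(H_id_i^2\mid U_1,\dots,U_n)\lesssim b_i^2+\sum_jP_{ij}^2 .$$
Average over $i$, use $b_i^2\le|b_i|\max_k|b_k|$, and apply parts (a), (b) and (d) of Lemma 2. ∎

### Proof of Theorem 1

An omitted argument $\theta$ means $\theta_0$. Put $R_i=\exp(\theta_0^{\mathsf T}V_i)$ and $dM_i=dN_i-Y_iR_i\,d\Lambda_0$.

We use the following standard isometry (Fleming & Harrington, 1991, Chapters 1 and 2). Take the filtration generated by all the $V_i$ at time zero and by the failures and censorings as they occur. If the $g_i$ are predictable and $E\int|g_i|^2Y_iR_i\,d\Lambda_0<\infty$, then $\sum_i\int g_i\,dM_i$ has mean zero and covariance $\sum_iE\int g_i^{\otimes2}Y_iR_i\,d\Lambda_0$.

*Proof of (i).* At $t=0$, condition C2 and the strong law force $E\exp(\theta^{\mathsf T}V)<\infty$ on $\mathscr B$. Summing over the vertices of a small cube centred at $\theta_0$ gives $E\{R\exp(2\kappa|V|)\}<\infty$ for some $\kappa>0$. Since $E\{N(\tau)\mid V\}\le R\Lambda_0(\tau)$, the variable
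$$H=\{N(\tau)+R\}\exp(\kappa|V|)$$
satisfies $E(H|V|^k)<\infty$ for every $k\ge0$. In particular, $s^{(l)}(t)=E\{Y(t)V^{\otimes l}R\}$.

Let $S_*^{(l)}$ be $S^{(l)}$ computed from the $V_i[d_i]$, and put $e_*=S_*^{(1)}/S_*^{(0)}$. On a fixed neighbourhood of $(\theta_0,0)$, the first derivatives of $V[s]^{\otimes l}\exp(\theta^{\mathsf T}V[s])$ in $(\theta,s)$ are $\lesssim H$ in norm. Thus
$$\sup_t\big|S_*^{(l)}(\theta,t)-S^{(l)}(\theta_0,t)\big|\lesssim\eta+\bar H|\theta-\theta_0|,\qquad \eta:=\frac1n\sum_iH_i|d_i|,\tag{7}$$
and $\eta=o_p(1)$ by Lemma 2(a). By (7), C2, C4 and the law of large numbers,
$$G:=\nabla\ell^*(\theta_0)=\frac1n\sum_i\int(V_i[d_i]-e_*)\,dN_i\xrightarrow{p}\int(s^{(1)}-e\,s^{(0)})\,d\Lambda_0=0 .$$
For the same reasons, uniformly on any ball about $\theta_0$ of radius $o_p(1)$,
$$-\nabla^2\ell^*(\theta)=\int\big\{S_*^{(2)}/S_*^{(0)}-e_*^{\otimes2}\big\}(\theta,t)\,d\bar N(t)=\int v\,d\bar N+o_p(1)=\Sigma+o_p(1).$$

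Let $\sigma$ be the least eigenvalue of $\Sigma$, and take the radius $\delta_n=4|G|/\sigma+1/n$. On the boundary of this ball,
$$\ell^*(\theta)-\ell^*(\theta_0)\le|G|\delta_n-\sigma\delta_n^2/4<0 .$$
Since $\ell^*$ is concave, and strictly so on the ball, it has a unique maximizer $\theta^*$, which lies inside. Integrating the Hessian from $\theta_0$ to $\theta^*$ gives
$$\theta^*-\theta_0=\{\Sigma+o_p(1)\}^{-1}G=o_p(1).\tag{8}$$
As $\rho\to1$, part (i) follows from (3).

*Proof of (ii).* For a single subject, define
$$F(s)=\int(V[s]-e)\big\{dN-Y\exp(\theta_0^{\mathsf T}V[s])\,d\Lambda_0\big\}.$$
Then $|F''(s)|\lesssim H$ near zero, and
$$\xi:=F(0)=\int(V-e)\,dM,\qquad A:=F'(0)=\gamma_0X\int(V-e)YR\,d\Lambda_0-XM(\tau)\,\iota.\tag{9}$$
We have $E\{(V-e)YR\}=0$ and $E\{(V-e)V^{\mathsf T}YR\}=v\,s^{(0)}$. Together with the isometry, these give
$$E\xi=0,\qquad \operatorname{Var}(\xi)=\Sigma,\qquad EA=\gamma_0\Sigma\iota .$$

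Next, $\Pr\{Y(t)=1\mid V\}\le\exp\{-R\Lambda_0(t)\}\le1/\{R\Lambda_0(t)\}$. It follows that
$$\int\big\|(1+|V|)^2Y(t)R\big\|_{L^2}\,d\Lambda_0(t)\lesssim\int\Lambda_0^{-1/2}d\Lambda_0<\infty.\tag{10}$$
Hence $E|A|^2<\infty$, by Minkowski's inequality for the first term of $A$ and the isometry for the second.

By the definition of $e_*$, we have $\sum_i(V_i[d_i]-e_*)Y_i\exp(\theta_0^{\mathsf T}V_i[d_i])=0$. This yields the exact identity
$$G=\frac1n\sum_iF_i(d_i)-\int(e_*-e)\,d\bar M+\int(e_*-e)\big(S_*^{(0)}-S^{(0)}\big)\,d\Lambda_0.\tag{11}$$
We treat its three terms in turn.

By Taylor's formula and Lemma 3, the first term is
$$\bar\xi+\frac1n\sum_iA_id_i+O\Big(\frac1n\sum_iH_id_i^2\Big)=\bar\xi+\gamma_0(\bar\varepsilon+\bar b)\Sigma\iota+r_n .$$

For the second term, D3 allows us to add $U_1,\dots,U_n$ to the filtration at time zero, which makes $e_*$ predictable. Let $g=e_*-e$ wherever this is defined and has norm at most one, and let $g=0$ otherwise. Since $\sup_t|e_*-e|=o_p(1)$, we may replace $e_*-e$ by $g$. The isometry and the uniform integrability of $\bar R$ give
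$$nE\Big|\int g\,d\bar M\Big|^2\le\Lambda_0(\tau)\,E\big(\bar R\,\sup_t|g|^2\big)\to0 .$$
So the second term is $o_p(n^{-1/2})$.

For the third term, (7) and C4 give
$$|S_*^{(0)}-S^{(0)}|\lesssim\eta,\qquad |e_*-e|\lesssim\eta+|S^{(0)}-s^{(0)}|+|S^{(1)}-s^{(1)}|.$$
Each $S^{(l)}$ is an i.i.d. average, so (10) implies $E\int|S^{(l)}-s^{(l)}|\,d\Lambda_0\lesssim n^{-1/2}$. The third term is therefore $O_p(\eta^2)+o_p(n^{-1/2})$. By the Cauchy–Schwarz inequality and Lemma 3, $\eta^2\le\bar H\,n^{-1}\sum_iH_id_i^2=r_n$.

Now $\bar\xi$, $\bar\varepsilon$ and $\rho-1$ are $O_p(n^{-1/2})$, and Lemma 2(d) gives the stated bound on $\bar b$. From (8) and (3),
$$\theta^*-\theta_0=\Sigma^{-1}\bar\xi+\gamma_0(\bar\varepsilon+\bar b)\,\iota+r_n,\qquad \widehat\theta-\theta^*=-\gamma_0(\rho-1)\,\iota+o_p(n^{-1/2}).$$
Adding these proves (4), because $\rho-1-\bar\varepsilon=(n\mu)^{-1}\sum_i(\widetilde X_i-X_i)$.

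Finally, D3 gives $E(\widetilde X-X\mid W)=0$. Thus $\widetilde X-X$ is uncorrelated with both $\xi$ and $X$, and its variance is $\operatorname{Var}(\widetilde X)-\operatorname{Var}(X)$. The summands in (4) are therefore i.i.d. and centred, with covariance $\Sigma^{-1}+\Sigma^{-1}\Omega\Sigma^{-1}$. When $nh^2\to\infty$ and $nh^4\to0$, both $\bar b$ and $r_n$ are $o_p(n^{-1/2})$. The central limit theorem gives (5). ∎

## Appendix C: Verification of the counterexamples

This appendix is not needed for Theorem 1. In every example $V$ has finite variance and is not concentrated on a line, and $(1+|V|)^3\exp(\theta^{\mathsf T}V)$ is bounded for $\theta$ near $\theta_0$. These facts give C2–C4. The kernels are piecewise polynomial with compact support, which gives C7. The remaining conditions are immediate.

*Example 1.* Uniformly in $U_i$, the conditional mean of (6) is $h^2\{\phi''(U_i)/24+o(1)\}$, and its conditional standard deviation is $o(h^2)$. Also, $p_h=1$ on the support of $\phi''$ for small $h$. Hence $\bar b/h^2\to\frac1{24}\int_0^1\phi''/\phi$ in probability, and integration by parts shows that this limit is $B$. Both claims follow from (4).

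*Example 2.* Mark quantities computed from $K^\circ$ by a circle. Uniformly in $i$,
$$d_i-d_i^\circ=\frac{\varepsilon_i-d_i^\circ}{nh\,\widehat p(U_i)}=n^{-1/2}\Big\{\frac{\varepsilon_i}{p_h(U_i)}+o_p(1)\Big\}.$$
Subtract the two versions of (11). Both martingale terms are $o_p(n^{-1/2})$. In the third term each factor is uniformly $o_p(1)$ and changes by $O_p(n^{-1/2})$, so that term changes by $o_p(n^{-1/2})$. The first term then gives $\sqrt n(G-G^\circ)\to E(A\varepsilon)$ in probability.

Here $A=0$ when $X=0$, and $\varepsilon=1$ when $X=1$, so $E(A\varepsilon)=EA=\Sigma\iota$. If (5) held for both kernels, then (3) and (8) would make both scores $O_p(n^{-1/2})$ and give $\sqrt n(\widehat\gamma-\widehat\gamma^\circ)\to1$ in probability. This is incompatible with a common limit law.

*Example 3.* At the smallest $U_i$ all kernel weights vanish, so $\widehat\psi(U_i)=0/0$.

*Example 4.* Lemma 1 with $\chi=1$ needs no assumption on $X$. It shows that every window $\{j:|U_j-U_i|\le h/2\}$ has between $n^{1/10}/3$ and $2n^{1/10}$ members, and that at most $3n^{1/10}$ points lie within $h$ of any $U_i$. Choosing centres greedily gives at least $n^{9/10}/3$ disjoint windows.

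Condition on the $U_i$. Since $\mu>0$ and $X\le1$, the first $m-1$ values of $X$ in a window of large size $m$ have a sum in $\{1,\dots,m\}$ with probability at least $1/2$. The last value cancels this sum with probability at least $m^{-4}/10$. So each window independently has sum zero with probability $\gtrsim n^{-2/5}$. With probability tending to one, some $\widehat\psi(U_i)$ therefore vanishes and $\widehat X_i$ is undefined.
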